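# Can Linear Classifiers Be Learned by Linear Smoothers?

Claude

*Autonomous unpublished manuscript*

## Abstract

Allerbo and Schön (2026) train models without the labels $y$ by predicting with a weighted sum of $y$ whose weights depend only on the inputs. We ask whether the sign of such a sum can learn a noiseless linear classifier in $\mathbb R^d$ from polynomially many samples, and show that it cannot. Ordinary training reaches error $\varepsilon$ with $O(d/\varepsilon)$ samples. Every $y$-free classifier needs $(1/\varepsilon)^{\Omega(\sqrt d)}$ samples when $\varepsilon\le d^{-3}$, and $\exp((\log d)^{2-o(1)})$ samples even to reach error $0.49$. Polynomial sample size is impossible already for uniform inputs on the sphere, although it is possible for Gaussian inputs. The lower bounds allow arbitrary signed weights and a known input distribution, in a setting where dimension arguments give at most $d+1$. We also show that $y$-free classifiers learn every VC class, and learn halfspaces weakly from polynomially many samples. Thus $y$-free training preserves learnability, but not boosting.

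## 1 INTRODUCTION

Allerbo and Schön (2026) write a supervised model as a smoother, $\hat f(x^*)=s^\top y$, and construct $s$ from the training inputs $X$ and the test input $x^*$ alone. Their models often perform as well as standard ones, which leads them to the hypothesis that an optimal model can always be put in this form. With two classes, the prediction becomes

$$\hat h(x^*)=\operatorname{sign}\big(b(X,x^*)+s(X,x^*)^\top y\big).\tag{1}$$

We call this a *$y$-free classifier*. Examples are nearest neighbors, labeling clusters by majority, the neural network smoothers of Allerbo and Schön, and kernel ridge regression on any representation, provided that the representation and hyperparameters are chosen without labels.

Under the squared loss, linear smoothers are known to be suboptimal for many function classes. Classification is more forgiving, since only a sign has to be correct. A natural test is therefore whether (1) can learn a *linear* classifier. The representation is then already perfect, and the only question is whether the labels are needed to fit the last layer.

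Our **main contribution** is to show that **they are needed**. We do so by proving that

- the $y$-free sample complexity of halfspaces is polynomial for Gaussian inputs, but not for uniform inputs on the sphere (Proposition 3 and Theorem 1);
- in the worst case, it suffers from a curse of dimensionality (Theorem 2);
- with polynomially many samples, a $y$-free classifier can guarantee an inverse-polynomial advantage over random guessing, but no constant advantage (Proposition 2 and Theorem 3).

The lower bounds are asymptotic and concern the worst halfspace, so they do not conflict with good performance on particular data sets. The proofs are in Appendix A.

## 2 NOTATION

The inputs $x_1,\dots,x_n$ and $x_0:=x^*$ are independent draws from a distribution $\mathcal D$, and $y_i=h(x_i)\in\{\pm1\}$. In (1), $b\in\mathbb R$ and $s\in\mathbb R^n$ are arbitrary measurable functions of the inputs and of an independent random seed, and $\operatorname{sign}(0)=1$. We call $b+s^\top y$ the *vote*. The *error* on $h$ is $\Pr(\hat h(x^*)\ne h(x^*))$, taken over all inputs and the seed. A *halfspace* is a function $\operatorname{sign}(w^\top x-\theta)$.

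In all lower bounds, the classifier may depend on $\mathcal D$, which amounts to unlimited unlabeled data. Since samples can be ignored, a lower bound for $n$ also holds for all smaller sample sizes.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|$ for the Euclidean norm. The constants $c,C>0$ may change between occurrences, and are absolute unless stated otherwise.

## 3 RELATED WORK

**Linear Smoothers:** Weights that ignore the labels suffice for universal consistency (Stone, 1977). Under the squared loss they can give suboptimal rates (Donoho and Johnstone, 1998; Hayakawa and Suzuki, 2020), and related bounds hold for kernels and other label-independent feature spans (Ghorbani et al., 2021; Wang, 2026). These results do not bound the error of (1), since a vote can be far from the label and still have its sign.

**Dimension Arguments:** General lower bounds for kernel classifiers show that a class has no exact or approximate embedding into low-dimensional halfspaces (Ben-David et al., 2002; Forster, 2002; Kamath et al., 2020; Bindua et al., 2026). For halfspaces themselves, these dimensions are at most $d+1$. We know of no earlier superpolynomial lower bound for (1) on noiseless halfspaces.

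**Restricted Learners of Halfspaces:** Least squares and the mean classifier can fail on separable data with given features (van Rooyen et al., 2015; Long and Servedio, 2021). Daniely et al. (2014) treat all kernels and convex losses, but with adversarial label noise. Daniely and Feldman (2019) prove an exponential bound for noiseless halfspaces when the label-dependent statistical queries are fixed in advance and answered only approximately. Our weights may depend on $\mathcal D$, $X$ and $x^*$, and the vote is computed exactly.

**Borrowed Techniques:** Hard halfspaces are obtained by lifting a one-dimensional sign pattern to monomials in Daniely (2016) and Diakonikolas and Kane (2022). We combine this idea with the uncertainty principle of Donoho and Stark (1989), the classical use of products of cosines as band-limited multipliers, and a split into large and small weights in the spirit of Servedio (2007). Proposition 1 uses a cover as a feature set, as in Kamath et al. (2020), and removes points one at a time, as in Chazelle and Welzl (1989).

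## 4 WHAT CAN BE LEARNED WITHOUT $y$?

With unrestricted use of $y$, a class of VC dimension $V$ can be learned with error $V/(n+1)$ (Haussler et al., 1994). For halfspaces, $V=d+1$. According to Proposition 1, the same classes remain learnable by (1).

**Proposition 1.** *For every class of VC dimension at most $V$, where $V\ge2$, there is a $y$-free classifier with error at most $Cn^{-1/V}$ for every $\mathcal D$ and every target in the class.*

This guarantee is empty until $n$ is exponential in $V$. For halfspaces, a small advantage is available much earlier.

**Proposition 2.** *If $n\ge2(d+1)^4$, there is a $y$-free classifier with error at most $\frac12-\frac14(d+1)^{-4}$ for every $\mathcal D$ and every halfspace in $\mathbb R^d$.*

For Gaussian inputs, least squares recovers the direction of $w$ (Li and Duan, 1989), but in general misplaces the boundary. The norms of the inputs can be used to correct this.

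**Proposition 3.** *Let $\mathcal D=\mathcal N(0,I_d)$ and $n\ge d/\varepsilon^5$. The classifier with $b=0$ and*
$$s_i=\tfrac1n\big(x_i^\top x^*-\|x_i\|^2+d+\varepsilon^2\big)$$
*has error at most $17\varepsilon$ on every halfspace.*

## 5 WHERE ARE THE LABELS NEEDED?

### 5.1 Inputs of Constant Norm

On a sphere, the correction in Proposition 3 is unavailable. Theorem 1 shows that nothing can replace it.

**Theorem 1.** *Let $\mathcal D$ be uniform on the unit sphere in $\mathbb R^d$. For every integer $r\geq 1$ there is an $\varepsilon_r>0$ such that, for all large $d$, every $y$-free classifier with $n\le d^r$ has error at least $\varepsilon_r$ on some halfspace.*

**Remark 1.** Hence no polynomial in $d$ and $1/\varepsilon$ bounds the sample complexity. The obstacle is the intercept: for $\theta=0$, the weights $s_i=x_i^\top x^*$ suffice (Servedio, 1999).

### 5.2 A Curse of Dimensionality

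For quadratic features of the same inputs, we obtain a much larger gap.

**Theorem 2.** *For every large $d$ there is a distribution on $\mathbb R^d$ under which, for every $n\ge2$, every $y$-free classifier has error at least*
$$\frac{c\,n^{-C/\sqrt d}}{(\log n)^5}$$
*on some halfspace. In particular, error $\varepsilon\le d^{-3}$ requires $n\ge(1/\varepsilon)^{c\sqrt d}$.*

**Remark 2.** Before lifting, the hard targets are slabs in $\mathbb R^m$, where $m=\lfloor\sqrt d\rfloor$. Slabs are intersections of two halfspaces, and have VC dimension $O(m)$. Together with Proposition 1, the worst-case $y$-free sample complexity at VC dimension $V$ is therefore $(1/\varepsilon)^{\Theta(V)}$, for large $V$ and small $\varepsilon$.

### 5.3 What About Boosting?

In ordinary learning, a distribution-free weak learner yields an accurate one at polynomial cost (Schapire, 1990). Theorem 3 shows that Proposition 2 has no such consequence within (1).

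**Theorem 3.** *For every $\gamma>0$ there is a $c_\gamma>0$ with the following property. For every large $d$, there is a distribution on $\mathbb R^d$ under which every $y$-free classifier with*
$$n\le\exp\Big(c_\gamma\Big(\frac{\log d}{\log\log d}\Big)^2\Big)$$
*has error at least $\frac12-\gamma$ on some halfspace.*

The idea behind Theorems 2 and 3 is to project the inputs onto a random direction and form a histogram, weighted by $s$. A successful vote needs a spike in the bin of $x^*$. The low frequencies of the histogram are too smooth to form a spike, and its high frequencies behave like noise.

Signed weights offer one way around this. A low-frequency function can oscillate rapidly on an interval if it is very large elsewhere. In Theorem 3, we prevent this by placing a few random sign changes far out in the tails.

## 6 CONCLUSIONS

Classifiers with $y$-free weights learn the same classes as supervised ones, but can need superpolynomially more data, even when the labels are an exact linear threshold of the given features. The bounds apply when the labels enter only through a weighted vote. They do not apply to, for instance, a support vector machine on top of unsupervised features.

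Two quantitative questions remain open. For halfspaces, the exponent of $1/\varepsilon$ lies between $c\sqrt d$ and $d+1$, and we have not determined it. We also have no explicit rate for $\varepsilon_r$ in Theorem 1.

## A PROOFS

### A.1 The Upper Bounds

Propositions 1 and 2 use the same construction. Let $N=n+1$, and list all $N$ inputs in random order. From the set of labelings that the class induces on the list, choose a matrix $S\in\mathbb R^{N\times N}$ with zero diagonal, and use the row of $x^*$ as weights. The position of $x^*$ is uniform and independent of the list. It thus suffices to bound the average error of the rows for each labeling $h\in\{\pm1\}^N$ in that set.

*Proof of Proposition 1.* Fix a prior on the labelings. By Haussler (1995), the labelings of any $j$ points have an $\varepsilon$-cover in normalized Hamming distance of size at most $e(V+1)(2e/\varepsilon)^V$. This is at most $j/2$ for $\varepsilon_j:=22j^{-1/V}$.

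Suppose that $\varepsilon_j<1$, and let $\Pi$ project onto the orthogonal complement of the cover in $\mathbb R^j$. Then $\|\Pi h\|^2\le4\varepsilon_jj$ and $\sum_i\Pi_{ii}^2\ge(\operatorname{Tr}\Pi)^2/j\ge j/4$. Hence some $i$ has $\Pi_{ii}>0$ and
$$\mathbb E\big((\Pi h)_i/\Pi_{ii}\big)^2\le16\varepsilon_j.$$
The quantity $h_i-(\Pi h)_i/\Pi_{ii}$ is a linear function of the other labels, and predicts $h_i$ with this mean squared error. If $\varepsilon_j\ge1$, predicting zero satisfies the same bound.

Starting from $j=N$, remove the predicted point and repeat. This gives an $S$ with
$$\mathbb E\|h-Sh\|^2\le16\sum_{j\le N}\varepsilon_j\le CN^{1-1/V}.$$
The loss is convex in $S$ and linear in the prior, so the minimax theorem gives one $S$ with such a bound for every $h$. Each misclassification contributes at least 1 to the loss. ∎

*Proof of Proposition 2.* Forster (2002) proved that if an $M\times N$ matrix with entries $\pm1$ is the sign pattern of a rank-$k$ matrix with nonzero entries, then its spectral norm is at least $\sqrt{MN}/k$. Here $k\le d+1$. By repeating rows and taking limits, $K:=\mathbb E\,hh^\top$ has an eigenvalue of at least $N/(d+1)^2$ under every prior. For $S=(K-I)/n$,
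$$\frac1N\mathbb E\,h^\top Sh=\frac{\|K\|_F^2-N}{nN}\ge\frac1{(d+1)^4}-\frac1n\ge\frac1{2(d+1)^4}.$$
By the minimax theorem, one zero-diagonal $S$ with entries in $[-1/n,1/n]$ attains this bound for every $h$. With $b$ uniform on $[-1,1]$, row $i$ is correct with probability $(1+h_i(Sh)_i)/2$. ∎

*Proof of Proposition 3.* We may assume that $\varepsilon\le1/5$, that $\|w\|=1$ and, by symmetry, that $\theta\in[0,\infty]$. Let $t=w^\top x^*$. Since $\mathbb E\,y_ix_i=2\varphi(\theta)w$ and $\mathbb E\,y_i(\|x_i\|^2-d)=2\theta\varphi(\theta)$, the mean of the vote given $x^*$ is
$$2\varphi(\theta)(t-\theta)-\varepsilon^2(2\Phi(\theta)-1).$$
Its conditional variance has mean at most $4d/n$. Except with probability $16\varepsilon$, the vote is therefore within $\varepsilon^2/2$ of its conditional mean.

If $\varphi(\theta)\ge\varepsilon$, the prediction is then correct unless $|t-\theta|<\varepsilon$. If $\varphi(\theta)<\varepsilon$, then $\theta\ge1$, and the prediction is correct unless $t\ge\theta$. In either case, the exception has probability at most $\varepsilon$. ∎

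### A.2 Proof of Theorem 1

Constants here may depend on $r$, and $o(\cdot)$ refers to $d\to\infty$, uniformly in $b$ and $s$. We use standard facts on Hermite polynomials $H_k$ and Wiener chaos (Janson, 1997).

Let $n=d^r$ and $q=6r$. With probability $1-o(1)$, we have $|x_i^\top x_j|\le d^{-1/3}$ for $0\le i<j\le n$. Fix such inputs and the seed, so that $b$ and $s$ are constants. Draw $w\sim\mathcal N(0,I_d)$, and draw $\theta$ uniformly from $[-2,2]$. Put
$$t=w^\top x_0,\quad \mu_i=x_i^\top x_0,\quad \nu_i=\sqrt{1-\mu_i^2},\quad t_i=\frac{w^\top x_i-\mu_it}{\nu_i},\quad\theta_i=\frac{\theta-\mu_it}{\nu_i}.$$
The $t_i$ are standard normal and independent of $t$, with pairwise correlations $O(d^{-1/3})$. The vote is
$$F(t,\theta)=b+\sum_is_i\operatorname{sign}(t_i-\theta_i).$$
We condition on $|t|\le1$, so that $|\theta_i|\le3$. Expand $\operatorname{sign}(\cdot-\theta)=\sum_kc_k(\theta)H_k$, where
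$$c_0=1-2\Phi,\qquad c_k=2\varphi H_{k-1}/k!\quad(k\ge1),$$
and let $\psi_\theta$ be the part of degree greater than $q$.

*High degrees.* For $|\theta|,|\theta'|\le3$, we have $\|\psi_\theta\|_{L^2}\ge c$, $\|\psi_\theta\|_{L^6}\le C$, and $\|\psi_\theta-\psi_{\theta'}\|_{L^2}^2\le2|\theta-\theta'|$.

Let $f_1,\dots,f_n$ be any functions with bounded $L^6$ norms and no components of degree at most $q$. The multiple correlation of $t_i$ with any three other $t_j$ is $O(d^{-1/3})$. By Mehler's formula, the conditional mean of $f_i(t_i)$ given these has $L^2$ norm $O(d^{-(q+1)/3})=o(n^{-2})$. This bounds each term of a second or fourth moment in which some index occurs exactly once. Since $\|s\|_1^2\le n\|s\|^2$,
$$\mathbb E\Big(\sum_is_if_i(t_i)\Big)^2=\sum_is_i^2\|f_i\|_{L^2}^2+o(\|s\|^2),\qquad\mathbb E\Big(\sum_is_if_i(t_i)\Big)^4\le C\|s\|^4.\tag{2}$$

*Low degrees.* The addition formula for $H_k(\mu_it+\nu_it_i)$ gives
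$$c_j(\theta_i)=\sum_{l\ge0}\binom{j+l}{j}c_{j+l}(\theta)H_l(t)\mu_i^l\nu_i^j.$$
We have $|c_k|\le(k!)^{-1/2}$ and, by Cramér's inequality, $|H_l(t)|\le C\sqrt{l!}$. For $j\le q$, the terms with $l>q$ thus sum to $o(n^{-2})$. Up to a remainder with $L^4$ norm $o(\|s\|)$,
$$F(t,\theta)=b+\sum_{j,l\le q}c_{j+l}(\theta)H_l(t)A_{jl}+\sum_is_i\psi_{\theta_i}(t_i),$$
where $A_{jl}:=\binom{j+l}{j}\sum_is_i\mu_i^l\nu_i^jH_j(t_i)$. This variable lies in the $j$th chaos and does not depend on $t$ or $\theta$. Let
$$A^2:=b^2+\|s\|^2+\sum_{j,l\le q}\mathbb EA_{jl}^2.$$

*The vote does not vanish on the boundary.* For fixed $j$, the functions $t\mapsto c_{j+l}(t)H_l(t)$, $l\le q$, are linearly independent on $[-1,1]$. Indeed, for $j+l\ge1$, they are $\varphi$ times polynomials of the distinct degrees $j+2l-1$. For $j=0$, independence persists when $1-2\Phi$ and the constant 1 are included: a linear relation extends analytically to $\mathbb R$, where we let $t\to\pm\infty$.

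The Gram matrices of these finite families are therefore positive definite, and they do not depend on $d$. By orthogonality of the chaoses, hypercontractivity, and (2),
$$\mathbb EF(t,t)^2\ge cA^2,\qquad\mathbb EF(t,t)^4\le CA^4,$$
$$\mathbb E\big(F(t,t+\omega)-F(t,t)\big)^2\le(C|\omega|+o(1))A^2\qquad(|\omega|\le1).$$
By the Paley–Zygmund inequality, $|F(t,t)|\ge cA$ with probability at least $c$. By Chebyshev's inequality, there is then a constant $\delta>0$ such that, for every $\omega\in(0,\delta]$, the votes $F(t,t-\omega)$ and $F(t,t+\omega)$ have the same sign with probability at least $c/2$. This is trivially true also if $A=0$.

The labels of $x_0$ under $\theta=t-\omega$ and $\theta=t+\omega$ differ, so one of these votes is wrong. Integrating over $\omega$, the average error is at least $c\delta$. ∎

### A.3 The Weighted Histogram

Theorems 2 and 3 share the following setting. The inputs are uniform on the unit sphere in $\mathbb R^m$, where $m\ge6$, and $n$ is large. The targets are
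$$h(x)=f(\lfloor\sigma w^\top x\rfloor),\qquad w\sim\mathcal N(0,I_m),\qquad f:\mathbb Z\to\{\pm1\}.$$
If $f$ changes sign at most $k$ times, then $h$ agrees almost everywhere with the sign of a polynomial of degree at most $k$. It is thus a halfspace in the monomials of degree $1,\dots,k$. There are fewer than $(m+1)^k$ of these, and at most $m^2$ if $k=2$. We take $\mathcal D$ to be the law of the monomials, padded with zeros. A $y$-free classifier for $\mathcal D$ is then also one on the sphere.

Define
$$\rho=\tfrac12n^{-10/m},\qquad\tau=\sigma\rho,\qquad\alpha=\frac{\sqrt{\log n}}{\tau},\qquad R=\lceil3\sigma\sqrt{\log n}\rceil,\qquad u_i=\lfloor\sigma w^\top x_i\rfloor.$$
Our choices of $\sigma$ will satisfy $1\le\tau\le n$ and $\alpha\le1/16$. With probability at least $1-1/n$ over $w$, all $u_i$ lie in $[-R,R]$. Write $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$.

**Lemma 1.** *With probability at least $1-1/n$, the inputs have the following property. For every $i\in\{0,\dots,n\}$, conditionally on any three other $u_j$,*
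$$\Pr(u_i=v\mid\cdot)\le1/\tau\quad(v\in\mathbb Z),\qquad|\mathbb E(\mathrm e(\xi u_i)\mid\cdot)|\le n^{-10}\quad(\alpha\le|\xi|\le\tfrac12).$$

*Proof.* The squared distance from $x_i$ to the span of three other inputs has the distribution $\operatorname{Beta}(a,3/2)$, where $a=(m-3)/2$. Since $\mathrm B(a,3/2)\ge\mathrm B(a,2)=1/(a(a+1))$, the distance is less than $\rho$ with probability at most $m\rho^{m-3}\le n^{-5}$. There are at most $n^4$ such choices of indices.

Suppose that all these distances are at least $\rho$. Given three other projections, $\sigma w^\top x_i$ is then normal with standard deviation at least $\tau$, which gives the first bound. By Poisson summation, the second expression is at most
$$\sum_{k\in\mathbb Z}\exp(-2\pi^2\tau^2(k-\xi)^2)\le4\exp(-2\pi^2\tau^2\alpha^2)\le n^{-10}.\qquad∎$$

From now on, fix such inputs and the seed, so that $b$ and $s$ are constants. Define the histogram $B(v):=\sum_{i\ge1:\,u_i=v}s_i$. The vote is
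$$b+\sum_vf(v)B(v).\tag{3}$$

For $\kappa\in\ell^2(\mathbb Z)$, let $\hat\kappa(\xi)=\sum_v\kappa(v)\mathrm e(-\xi v)$ for $|\xi|\le1/2$, and let $\nabla\kappa(v)=\kappa(v+1)-\kappa(v)$. Call a real $\kappa$ *high-pass* if $|\hat\kappa|\le2$ and $\hat\kappa=0$ on $(-\alpha,\alpha)$. Define $Q$ by $\hat Q=\mathbf 1\{|\xi|\ge\alpha\}$. Both $Q$ and $\nabla Q$ are high-pass, and $|\nabla Q(0)|\ge1-4\alpha\ge3/4$.

**Lemma 2.** *Let $\kappa$ be high-pass, fix $a\in\mathbb R^n$, and let $z(v)=\sum_ia_i\kappa(v-u_i)$. Then*

*(a) $\mathbb Ez(u_j)^2\le C\|a\|^2/\tau$ if $j=0$ or $a_j=0$.*

*(b) $\mathbb E\|z\|^2\le C\|a\|^2$ and $\mathbb E\|z\|_4^4\le C(\|a\|_4^4+\|a\|^4/\tau)$.*

*(c) For every fixed $U\subset\mathbb Z$ with $|U|\le n$,*
$$\mathbb E\Big(\sum_{v\in U}z(v)^2-\sum_ia_i^2\sum_{v\in U}\kappa(v-u_i)^2\Big)^2\le C\|a\|^4/\tau.$$

*Proof.* We have $\|\kappa\|_\infty\le\|\kappa\|\le2$. By Lemma 1, conditionally on three other $u_j$,
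$$|\mathbb E(\kappa(v-u_i)\mid\cdot)|\le2n^{-10},\qquad\mathbb E(\kappa(v-u_i)^2\mid\cdot)\le4/\tau.$$
Expand each moment in the entries of $a$. We check that whenever some index occurs exactly once, the corresponding expectation is $O(n^{-9})$. Since $\|a\|_1^2\le n\|a\|^2$ and $\tau\le n$, all such terms together are within the stated bounds.

For (a), the off-diagonal expectations are at most $4n^{-10}$ in absolute value, and the diagonal ones are at most $4/\tau$.

For (b), $\|z\|^2=\sum_{i,j}a_ia_j\kappa'(u_i-u_j)$, where $\hat\kappa'=|\hat\kappa|^2$. Since $\kappa'/2$ is high-pass, the first bound follows. In $\|z\|_4^4$, a term with a single occurrence of some index has expectation at most $2n^{-10}\|\kappa\|_3^3$ in absolute value, by Hölder's inequality. A term with two distinct pairs has expectation at most $16/\tau$, and a term with four equal indices at most 16.

For (c), the expression in parentheses equals $\sum_{i\ne j}a_ia_j\Gamma(u_i,u_j)$, where $\Gamma(u,u')=\sum_{v\in U}\kappa(v-u)\kappa(v-u')$. The matrix $\Gamma$ has operator norm at most 4. Thus $|\Gamma|\le4$ and $\sum_u\Gamma(u,u')^2\le16$, so $\mathbb E\,\Gamma(u_i,u_j)^2\le16/\tau$. Every other term of the square has an index that occurs once, and its expectation is at most $16|U|n^{-10}$ in absolute value. ∎

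### A.4 Proof of Theorem 2

Let $m=\lfloor\sqrt d\rfloor\ge40$ and $\sigma=K(\log n)^2/\rho^3$, where $K$ is a large absolute constant. It suffices to treat $n$ above an absolute constant. The conditions of Appendix A.3 then hold, and
$$\alpha R\ge1,\qquad\alpha^2R\le C/K,\qquad\alpha R/\sqrt\tau\le C/\sqrt K.\tag{4}$$
Let $f$ equal $1$ on $I$ and $-1$ elsewhere, where $I$ is a uniformly random integer interval in $[-R,R]$, possibly empty. Write $B(I)=\sum_{v\in I}B(v)$. By (3), the prediction is positive exactly when $B(I)\ge\beta:=(\sum_is_i-b)/2$.

Consider a $w$ for which all $u_i$ lie in $[-R,R]$ and the prediction is correct for *every* $I$. The empty interval and the interval $\{u_0\}$ give $0<\beta\le B(u_0)$. In particular, $s\ne0$. If $I$ ends at $u_0-1$ or starts at $u_0+1$, then
$$B(I)<\beta\le B(I)+B(u_0),$$
and so $|B(I)|\le B(u_0)$. Taking sums and differences of such intervals,
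$$M:=\max_I|B(I)|\le3B(u_0).$$
Summation by parts gives, for $|\xi|\le\alpha$,
$$|\hat B(\xi)|\le M(1+4\pi|\xi|R)\le C\alpha RM.$$
Let $z=Q*B$. By Fourier inversion and (4), $|B(u_0)-z(u_0)|\le C\alpha^2RM\le M/6$. Hence $M\le6|z(u_0)|$, and
$$|\hat B(\alpha)|\le C\alpha R\,|z(u_0)|.\tag{5}$$

On the other hand, Lemma 1 gives $\mathbb E|\hat B(\alpha)|^2\ge0.9\|s\|^2$ and $\mathbb E|\hat B(\alpha)|^4\le4\|s\|^4$. By the Paley–Zygmund inequality, $|\hat B(\alpha)|\ge\|s\|/2$ with probability at least $1/20$. By Lemma 2(a), $|z(u_0)|\le C\|s\|/\sqrt\tau$ with probability at least $0.99$. For large $K$, these two events contradict (5), by (4).

Thus, with probability at least $1/40$ over $w$, some interval is misclassified. There are $O(R^2)$ intervals, so the average error is at least
$$c/R^2\ge c\,n^{-60/m}(\log n)^{-5}.$$

Finally, $\log n\le mn^{1/m}$. If the error is at most $\varepsilon\le d^{-3}$, it follows that $n^{65/m}\ge c/(m^5\varepsilon)\ge c\,\varepsilon^{-1/6}\ge\varepsilon^{-1/12}$ for large $d$. ∎

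### A.5 Proof of Theorem 3

For a positive integer $D$, define the windows $W_0=[-D,D]$ and $W=[-2D,2D]$ in $\mathbb Z$. The next lemma is deterministic. It shows that a low-frequency sequence with few large values is small and smooth on $W_0$, however large those values are.

**Lemma 3.** *Let $\Lambda\ge1$, $\alpha\le1/(12\Lambda)$ and $\alpha D\ge1$. Let $g\in\ell^2(\mathbb Z)$ be real, with $\hat g$ supported on $[-\alpha,\alpha]$. Suppose that a set $E\subset\mathbb Z$ satisfies*
$$|E\cap W|\le\Lambda,\qquad|E|\le4\alpha D,\qquad\sum_{u\in W\setminus E}g(u)^2\le\Lambda,\qquad\sum_{u\notin E}g(u)^2\le4\alpha D.$$
*Then $\max_{v\in W_0}g(v)^2\le C\alpha\Lambda$ and $\sum_{v\in W_0}(\nabla g(v))^2\le C\alpha^2\Lambda$.*

*Proof.* Let $\phi(j)=\sin(2\pi\alpha j)/(2\pi\alpha j)$, with $\phi(0)=1$. For $v\in W_0$, define
$$\chi_v(u)=\phi(u-v)\prod_{v'\in E\setminus W}\cos\frac{\pi(u-v)}{2(v'-v)},\qquad T_v=\sum_{u\notin E}g(u)^2\phi(u-v)^2.$$
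Then $\chi_v(v)=1$, and $\chi_v$ vanishes on $E\setminus W$. Moreover, $\chi_v(u)=\mathbb E\,\mathrm e(\Xi(u-v))$ for a symmetric random variable $\Xi$ with $|\Xi|\le\alpha+|E|/(4D)\le2\alpha$. In particular, $\chi_v(v+1)\ge\cos(4\pi\alpha)\ge1/2$.

The Fourier transform of $G:=g\chi_v$ is supported on $[-3\alpha,3\alpha]$. By the Cauchy–Schwarz inequality,
$$\|G\|_\infty^2\le6\alpha\|G\|^2,\qquad\|\nabla G\|_\infty^2\le C\alpha^3\|G\|^2.$$
Splitting the sum at $E$ gives $\|G\|^2\le6\alpha\Lambda\|G\|^2+T_v$, and hence $\|G\|^2\le2T_v$. Since $g(v)=G(v)$ and
$$\nabla g(v)=\nabla G(v)+G(v+1)\big(\chi_v(v+1)^{-1}-1\big),$$
we obtain $g(v)^2\le12\alpha T_v$ and $(\nabla g(v))^2\le C\alpha^3T_v$.

The points outside $W$ contribute at most $4\alpha D/(2\pi\alpha D)^2\le1/(\alpha D)$ to $T_v$. Thus $T_v\le\Lambda+1$. Using $\|\phi\|^2=1/(2\alpha)$, we also have
$$\sum_{v\in W_0}T_v\le\frac{\Lambda}{2\alpha}+\frac{2D+1}{\alpha D}\le\frac{C\Lambda}{\alpha}.\qquad∎$$

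For $\lambda>0$ and $U\subset\mathbb Z$, let
$$N_\lambda(U):=\sum_{v\in U}\min\big(B(v)^2/\lambda^2,\,1\big).$$
The following lemma shows that the bin of the test point does not dominate the histogram.

**Lemma 4.** *Fix $\delta\in(0,1)$ and $J\ge2$. There are constants $K,\alpha>0$, depending only on $\delta$ and $J$, with the following property. Let $m=\lceil\log n\rceil$, $\sigma=\sqrt{\log n}/(\alpha\rho)$ and $D=\lceil K\sigma\rceil$. For all large $n$ and every $s$, with probability at least $1-4\delta$, we have $u_0\in W_0$ and at least one of the following:*

*(a) $B(u_0)=0$.*

*(b) Some positive $\lambda\ge|B(u_0)|$ satisfies $N_\lambda(W)>J$ or $N_\lambda(\mathbb Z)>\alpha D$.*

*Proof.* We first choose $L$ as a large absolute multiple of $J/\delta$, with $L\ge8J$. We then set $K^2=2(L+1)/\delta$, and finally choose $\alpha$ small. As $n\to\infty$, both $\tau$ and $\alpha D$ tend to infinity. Note that $\Pr(u_i\notin W_0)\le K^{-2}$.

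*Splitting the weights.* If $s$ has at most $L$ nonzero entries, then $\Pr(B(u_0)\ne0)\le L/\tau$, and we are done. Otherwise, rescale $s$ so that $\sum_i\min(s_i^2,1)=L$, which does not affect the claim. Let $H=\{i:|s_i|>1\}$, and let $a$ be $s$ with the entries in $H$ set to zero. Then $|H|\le L$ and $\|a\|_4^4\le\|a\|^2=L-|H|$. Decompose
$$B=B_H+g+z,$$
where $B_H$ is the histogram of the weights in $H$, and $z(v)=\sum_ia_iQ(v-u_i)$. The Fourier transform of $g$ is supported on $[-\alpha,\alpha]$. Put $\zeta=\nabla z$.

With probability at least $1-4\delta$, the following all hold.

1. The $u_i$, $i\in H\cup\{0\}$, are distinct, lie in $W_0$, and satisfy $|z(u_i)|\le1/4$.
2. $\|z\|^2\le CL/\delta$ and $\|\zeta\|_4^4\le CL/\delta$.
3. $\sum_{v\in W_0}\zeta(v)^2\ge\|a\|^2/2-2$.

Indeed, the first fails with probability at most $(L+1)/K^2+O(L^2/\tau)$, by Lemmas 1 and 2(a). The second fails with probability at most $2\delta$, by Lemma 2(b). For the third, apply Lemma 2(c) with $\kappa=\nabla Q$ and $U=W_0$. The diagonal sum is at least $\frac12\sum_{i:u_i\in W_0}a_i^2$. The omitted $a_i^2$ sum to more than 1 with probability at most $L/K^2$, and the off-diagonal sum exceeds 1 in absolute value with probability $O(L^2/\tau)$.

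Assume 1–3, and let $\lambda=\max(1,|B(u_0)|)$. Suppose, for a contradiction, that $N_\lambda(W)\le J$ and $N_\lambda(\mathbb Z)\le\alpha D$.

*The low frequencies are small.* Let $E=\{v:|B(v)|>\lambda\}\cup\{u_i:i\in H\}$. Then $|E\cap W|\le J+L$ and $|E|\le\alpha D+L$. Outside $E$, we have $(g/\lambda)^2\le2(B/\lambda)^2+2z^2$. For large $n$, Lemma 3 thus applies to $g/\lambda$ with $\Lambda=2J+CL/\delta$, which does not depend on $\alpha$. Choosing $\alpha$ small gives
$$\max_{v\in W_0}|g(v)|\le\lambda/4,\qquad\sum_{v\in W_0}(\nabla g(v))^2\le\lambda^2.$$
Hence $|B(u_0)|\le\lambda/4+1/4<\lambda$, which forces $\lambda=1$.

*There are few large weights.* For $i\in H$, we now have $|B(u_i)|\ge1/2$. Thus $|H|\le4N_1(W)\le4J$. It follows that $\|a\|^2\ge L/2$, and that $\sum_{W_0}\zeta^2\ge L/8$.

*The high frequencies cannot be canceled.* The functional $[F]:=\big(\sum_{v\in W_0}\min(F(v)^2,1)\big)^{1/2}$ satisfies the triangle inequality. Therefore
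$$[\zeta]\le[\nabla B]+[\nabla B_H]+[\nabla g]\le2\sqrt J+\sqrt{8J}+1\le6\sqrt J.$$
However, by the Cauchy–Schwarz inequality, with all sums over $W_0$,
$$[\zeta]^2\ge\sum\frac{\zeta^2}{1+\zeta^2}\ge\frac{(\sum\zeta^2)^2}{\sum\zeta^2+\sum\zeta^4}\ge c\delta L.$$
This contradicts the choice of $L$. ∎

*Proof of Theorem 3.* Use the parameters of Lemma 4, with $\delta$ and $J$ depending only on $\gamma$. Since $\rho\ge e^{-10}/2$, we have $\sigma=O_\gamma(\sqrt{\log n})$.

Let $U$ consist of $W$ and, independently of each other and of $w$, each remaining integer in $[-R,R]$ with probability $p=2J/(\alpha D)$. Let $f$ take independent uniform signs on $U$ and equal 1 elsewhere. Then
$$\mathbb E|U|\le4D+1+p(2R+1)=O_\gamma(\sqrt{\log n}).$$
Except with probability $\delta$, the function $f$ therefore has at most $k=O_\gamma(\sqrt{\log n})$ sign changes.

Fix a $w$ for which the conclusion of Lemma 4 holds and all $u_i$ lie in $[-R,R]$. Given $U$, the label $f(u_0)$ is a uniform sign. By (3), the vote is $T+f(u_0)B(u_0)$, where $T$ is independent of $f(u_0)$. In case (a), the error is exactly $1/2$.

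In case (b), we have $N_\lambda(U)>J$ except with probability $2/J$. This is immediate if $N_\lambda(W)>J$. Otherwise, $N_\lambda(U)$ is a sum of independent variables in $[0,1]$ with mean at least $p\alpha D=2J$, and Chebyshev's inequality applies.

Fix such a $U$, and consider the coefficients $B(v)$, $v\in U\setminus\{u_0\}$, of the random signs in $T$. There are two possibilities.

- At least $(J-1)/2$ of them exceed $\lambda$ in absolute value. By Erdős (1945), a randomly signed sum of $j$ such numbers lies in a given interval of length $2\lambda$ with probability $O(j^{-1/2})$.
- Those of absolute value at most $\lambda$ have a sum of squares of at least $(J-1)\lambda^2/2$. The Berry–Esseen theorem then bounds the corresponding probability by $O(J^{-1/2})$.

In both cases, $\Pr(|T|\le\lambda)\le C/\sqrt J$. When $|T|>\lambda\ge|B(u_0)|$, the prediction does not depend on $f(u_0)$, and is wrong with probability $1/2$.

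Collecting the exceptional probabilities, the average error over targets with at most $k$ sign changes is at least
$$\tfrac12-C\delta-C/\sqrt J-o(1)\ge\tfrac12-\gamma$$
for suitable $\delta$ and $J$. These targets are halfspaces in dimension less than
$$(m+1)^k\le\exp\big(C_\gamma\sqrt{\log n}\,\log\log n\big).$$
This is at most $d$ when $n=\lfloor\exp(c_\gamma(\log d/\log\log d)^2)\rfloor$ and $c_\gamma$ is small enough. ∎
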